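# The Counting Bound for Strategy Improvement in Teams Is Tight for Every Utility Function, up to a Polynomial Change of Size

Claude

*Autonomous unpublished manuscript*

Strategy Improvement seeks a stable team strategy by reoptimizing some decisions while the others are held fixed. It stops because each update raises the expected utility and only finitely many values are available. We show that this counting argument is essentially the only guarantee that the utilities can provide.

Let the prospects have utilities $0$ and $u_1,\dots,u_N>0$, and let $\Lambda_L(u)$ be the number of distinct sums $\sum_n c_nu_n$ with integers $0\le c_n\le L$. A team facing $L$ equally likely states makes fewer than $\Lambda_L(u)$ updates from a pure start. Conversely, for each fixed $m\ge2$ we construct a single $m$-member team, with polynomially many equally likely states in $N$ and $L$, that makes at least $\Lambda_L(u)$ updates for *every* $u$. The lower bound holds from the uniform start and nearly every pure start, for every ordering and tie-breaking rule, even if up to $m-1$ members reoptimize jointly.

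A second construction takes exponentially many updates for every generic assessment of probabilities and utilities, provided the probabilities of one uncertainty stay within a prescribed ratio. The deterministic nodes of both teams are designed for the purpose, and the results concern exact improvement.

*Key words:* team decision analysis; influence diagram; stability; strategy improvement; smoothed analysis; subset sums

## 1. Introduction

The members of a team share their beliefs and preferences but act on different observations (Marschak and Radner 1972). An influence diagram (Howard and Matheson 1984/2005) can describe such a team as one decision maker who forgets. Backward induction then fails in general, and finding an optimal strategy is NP-hard even with two members (Tsitsiklis and Athans 1985).

Detwarasiti and Shachter (2005) proposed to seek *stable* strategies instead. A strategy set is $k$-stable if no $k$ decisions can be improved together. Their Strategy Improvement (SI) algorithm reoptimizes one set of decisions at a time. It includes the Single Policy Updating of Lauritzen and Nilsson (2001), and related local searches were studied by Mauá and Cozman (2016).

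The usefulness of this approach depends on how soon the improvements end. The published guarantee is that they end eventually, because the expected utility rises and takes finitely many values. Slow examples for local search have long been known, but the classical ones rely on carefully chosen numbers. An analyst obtains numbers by assessment and may reasonably expect not to meet them. We therefore fix the numbers and ask which assessments guarantee fast convergence.

**Example 1.** Two managers act on private observations. Their choices and an equally likely state of the world determine a profit in $\{0,1,\dots,N\}$. If the firm is risk neutral and there are $S$ states, every update from a pure strategy set gains at least $1/S$, so there are at most $SN$ updates. Suppose that the firm is instead slightly risk averse, with utility $1-e^{-\gamma n}$ for profit $n$. The counting argument now gives only an exponential bound. Is that a defect of the argument? □

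It is not. For each $N$ there is one such firm, with $S$ polynomial in $N$, whose managers make at least $2^N$ updates for every rational $\gamma>0$. More generally, Theorem 1 gives one team that is slow for all utility functions at once. For each of them, it makes at least as many updates as the counting bound allows a polynomially smaller team. This characterizes the families of utility functions for which SI is always fast when states are equally likely (Corollary 1). Theorem 2 shows that exponential behavior persists when the probabilities are perturbed too, within a prescribed ratio for one uncertainty.

A slow run must consist mostly of tiny gains. Our team cannot be given tiny numbers, since we choose neither the assessment nor a start that depends on it. It has to find them. The members' best responses carry out a computation that learns about the assessment and locates nearly equal sums of utilities. The differences between these sums supply the gains that keep the computation running long enough to locate more.

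Schäffer and Yannakakis (1991) established exponential lower bounds for simple local searches with chosen weights, and Heimann et al. (2026) give recent ones for very sparse constraint problems. On the other side, Kaznatcheev et al. (2020) bound the length of a search by choosing equivalent weights with a small range. Smoothed analysis (Spielman and Teng 2004) perturbs the weights at random, and has given polynomial or quasi-polynomial bounds for many local searches (Angel et al. 2017, Etscheid and Röglin 2017, Chen et al. 2020, Giannakopoulos et al. 2024).

In particular, Boodaghians et al. (2020) prove a quasi-polynomial bound for pairwise coordination games with boundedly many alternatives, when every payoff entry has its own independent perturbation. Our teams also have pairwise interactions and boundedly many alternatives. The difference is that one assessed number serves many scenarios, as it ordinarily does in an influence diagram.

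Two lower bounds are closest to ours. Christ and Yannakakis (2023) construct Markov decision processes on growing graphs for which policy iteration remains slow under small perturbations. Michel and Scott (2024) show that, with uniformly random edge weights and a random initial cut, *some* execution of 3-FLIP for Max-Cut has length $2^{\Omega(\sqrt n)}$. We take from them the idea of building a counter out of small signed sums of the given weights. Their execution is selected with knowledge of the weights, and they note that the greedy rule avoids it. Our bounds hold on a fixed graph and for *every* execution, and Theorem 1 holds for *every* utility function. We know of no earlier matching bound that holds weight vector by weight vector.

Section 2 defines the model and states the results. Section 3 turns a computation into a team, and §4 designs a computation that sustains itself. Section 5 proves the theorems, §6 returns to Example 1, and §7 concludes.

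## 2. Foundations

### 2.1. Team Influence Diagram

Fix $m\ge2$. All our lower bounds use the following graph.

- There are two independent uncertainties, a *case* $X$ and an *item* $I$.
- For each member $i=1,\dots,m$, there is a deterministic observation with parents $X$ and $I$. It is the only parent of the member's decision $d_i$.
- There is a deterministic *prospect* in $\{0,1,\dots,N\}$, with parents $X,I,d_1,\dots,d_m$. It is the only parent of the value node.

A *team* on this graph specifies the finite possibility sets and the tables of the deterministic nodes. An *assessment* specifies positive distributions $p$ for $X$ and $q$ for $I$, and utilities $u_1,\dots,u_N>0$. Prospect $0$ is the worst and has utility $0$. A *state* is a pair of a case and an item.

In our teams each item $\iota$ is labeled with a prospect $n(\iota)\ge1$. Each state carries a condition on the members' choices. The prospect is $n(\iota)$ if the condition holds and $0$ otherwise. Give item $\iota$ the *weight* $\omega_\iota=q(\iota)u_{n(\iota)}$, and write $\omega(A)=\sum_{\iota\in A}\omega_\iota$. The expected utility of a pure strategy set is then

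$$\sum_x p(x)\;\omega\big(\{\iota:\text{the condition of state }(x,\iota)\text{ holds}\}\big). \tag{1}$$

### 2.2. Solution Methods

**Definition 1.** An *update* selects a nonempty proper subset $F$ of the members whose strategies are not jointly optimal given the rest. It replaces them by jointly optimal pure strategies. A *run* is a sequence of updates that stops only at a 1-stable strategy set.

The sets $F$ and the resolution of ties are arbitrary. Runs therefore include SI with any partition of the decisions into at least two enumeration sets, and searches for $k$-stability with any $k<m$.

They also include the Uniform Strategy Improvement of Detwarasiti and Shachter (2005). Every decision in our graph is a parent of the unobserved prospect, so it is requisite for every other decision. That algorithm thus substitutes no uniform strategies and reduces to updating one decision at a time.

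Among each member's possible observations, our teams have $N$ special ones called *anchors*. One alternative is called *ready*. An initial strategy set, possibly randomized, is *fresh* if each member has an anchor at which it chooses ready with probability at most $1/2$. Our decisions have 256 alternatives. The uniform strategy set is therefore fresh, as is all but a fraction $m\,256^{-N}$ of the pure strategy sets.

### 2.3. Bounds on the Number of Updates

For $L\ge1$, define

$$\Lambda_L(u)=\Big|\Big\{\sum_{n=1}^N c_nu_n:\ c\in\{0,\dots,L\}^N\Big\}\Big|.$$

The counting bound applies to any graph.

**Proposition 1.** *Suppose that there are $S\le L$ equally likely states, and that the state and a pure strategy set determine the prospect. Then every run from a pure start makes fewer than $\Lambda_L(u)$ updates.*

**Proof.** The expected utility times $S$ equals $\sum_n c_nu_n$, where $c_n$ counts the states that lead to prospect $n$. Each update strictly increases this sum. □

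**Theorem 1.** *Fix $m\ge2$. For all $N,L\ge1$ there is a team on the graph of §2.1, with 256 alternatives per decision and size polynomial in $N$ and $L$, with the following property. When all states are equally likely, for every $u_1,\dots,u_N>0$, every run from a fresh start makes at least $\Lambda_L(u)$ updates.*

*A randomized polynomial-time algorithm produces such a team with probability at least $1-2^{-N}$.*

Thus the longest run from a pure start, over teams with at most $L$ equally likely states, is shorter than $\Lambda_L(u)$. With polynomially more states it is at least $\Lambda_L(u)$.

**Corollary 1.** *Let $\mathcal U$ be any family of positive utility vectors, of varying lengths $N$. The following are equivalent.*

*(a) Some polynomial in $N$ and $S$ bounds all runs from pure starts, for all teams as in Proposition 1 with $S$ states and utilities in $\mathcal U$.*

*(b) Statement (a) holds for two-member teams on the graph of §2.1.*

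*(c) Some polynomial in $N$ and $L$ bounds $\Lambda_L(u)$ for all $u\in\mathcal U$.*

**Proof.** Proposition 1 shows that (c) implies (a), which contains (b). Theorem 1, applied to a fresh pure start, shows that (b) implies (c). □

The second theorem does not need any two probabilities to be equal. Call $p$ *$\rho$-balanced* if $p(x)\le\rho\,p(x')$ for all cases $x,x'$.

**Theorem 2.** *Fix integers $m\ge2$ and $\rho\ge1$. For each $R\ge1$ one can construct, in time polynomial in $R$, a team on the graph of §2.1 with 256 alternatives per decision and $N=R^2$ items, labeled $1,\dots,N$, with the following property. Suppose that $p$ is $\rho$-balanced and that the numbers $q(1)u_1,\dots,q(N)u_N$ have $2^N$ distinct subset sums. Then every run from a fresh start makes at least $2^{R-1}$ updates.*

For fixed $q$, the subset-sum condition fails only when $u$ lies in a finite union of hyperplanes. The same is true with the roles of $q$ and $u$ exchanged. It therefore holds with probability one if either vector is drawn from a density, however concentrated or diffuse.

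## 3. Computation in an Influence Diagram

We first make a team simulate a synchronous network, and then make a network simulate a program. Keeping asynchronous components in step with cyclic clocks goes back to Nakamura (1974), and Orponen (1996) simulates computations by networks that improve an energy function. Our additional requirement is that the simulation work for item weights that are unknown when the team is built.

### 3.1. Networks

A *network* has finitely many *cells*. At time $t\ge0$, cell $g$ has a value $\sigma_g(t)\in\{0,1\}^6$, and the initial configuration $\sigma(0)$ is specified. Except for the sensor bits defined below, each bit *reads* one specified cell, possibly its own. This means that it is a fixed function of that cell's previous value.

The network also has *channels*. For each channel $\alpha$ and item $\iota$ there is a cell called a *register*. Its bits form a leading, a middle, and a trailing pair. The middle pair copies the register's previous leading pair, and the trailing pair copies its previous middle pair.

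For $b\in\{0,1\}$, let $A^b_\alpha(t)$ be the set of items whose register in channel $\alpha$ has a 1 in position $b$ of the middle pair at time $t$. The three pairs at time $t$ thus display the channel's contents at times $t+1$, $t$, and $t-1$. We define the contents at time $-1$ by the initial trailing pairs.

A *sensor* is a cell that is attached to a channel $\alpha$ and has one *sensor bit*. At each time $t\ge1$, this bit is an index $b$ that maximizes $\omega(A^b_\alpha(t))$, and either index is allowed in a tie. A sequence of configurations that obeys these rules is a *trajectory*.

**Definition 2.** A network is *$T$-progressive* for $\omega$ if the following hold along every trajectory.

(i) For $-1\le t<T$, no weight $\omega(A^b_\alpha)$ decreases from time $t$ to time $t+1$.

(ii) For $0\le t<T$, some weight $\omega(A^0_\alpha)$ strictly increases from time $t$ to time $t+1$.

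### 3.2. The Team of a Network

Each member's possible observations are the cells and the $N$ anchors. An *agent* $(i,g)$ is member $i$ acting on observation $g$. An alternative is a pair consisting of a *clock* in $\mathbb Z_4$ and a *value* in $\{0,1\}^6$. Designate any one alternative as ready.

We describe the cases by naming the agents involved and the condition on their choices. A member who is not named observes the first anchor and does not affect the condition. Let $i^+$ denote the member after $i$ in cyclic order.

**Wages.** There is one case for each member $i$, cell $g$, and channel $\alpha$. For item $\iota$ it involves $(i,g)$ and $(i^+,h)$, where $h$ is the register for $\alpha$ and $\iota$. Select the leading, middle, or trailing pair in the value of $(i^+,h)$ according as the clock of $(i,g)$ is one ahead of, equal to, or one behind the clock of $(i^+,h)$. The condition is that position 0 of the selected pair is 1. It fails if the clocks differ by two.

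**Bonuses.** There is one case for each member $i$ and sensor $g$. It is defined like the wage for $i$, $g$, and the sensor's channel, but it uses position $b$ of the selected pair, where $b$ is the sensor bit chosen by $(i,g)$.

**Checks.** There is a block of identical cases for each ordered pair of agents $(i,g),(j,h)$ with $i\ne j$ and $g,h$ cells. The condition is the same for all items and has three parts.

- The clocks do not differ by two.
- If $(i,g)$ is one ahead, every bit of $g$ that reads $h$ has the value prescribed by the value of $(j,h)$.
- If $g=h$ and the clocks are equal, the values are equal.

**Starters.** There is a block of identical cases for each cell agent $(i,g)$ and anchor agent $(j,\nu)$ with $j\ne i$. Its condition is that $(j,\nu)$ chooses ready or $(i,g)$ chooses $(0,\sigma_g(0))$. There is also one case for each anchor agent, whose condition is that this agent chooses ready.

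Let $L_1$ be the number of wages and bonuses, and give each check block $\rho L_1+1$ cases. Let $L_2$ be the total number of cases in wages, bonuses, and checks, and give each starter block $2\rho L_2+1$ cases. For $\rho$-balanced $p$, we obtain two inequalities.

(D1) Each check block is more probable than all wages and bonuses together.

(D2) Each starter block is more than twice as probable as all wages, bonuses, and checks together.

For fixed $m$ and $\rho$, the size of the team is polynomial in $N$ and the size of the network.

Given a trajectory, say that a member is *at time $t$* if all its anchors choose ready and each cell agent $g$ chooses $(t\bmod4,\sigma_g(t))$. Call the members outside an updating set $F$ *outsiders*.

**Lemma 1.** *Suppose that the network is $T$-progressive and $p$ is $\rho$-balanced. Let $0\le t<T$. Suppose that every outsider is at time $t$ or $t+1$ on a common trajectory, with at least one at time $t$. Then every optimal pure response of $F$ puts all members of $F$ at time $t+1$, on a trajectory that agrees with the given one through time $t$ and with all outsiders.*

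**Proof.** Choosing ready strictly helps an anchor in its own starter case and hurts in no case. All anchors are therefore ready in an optimal response, and all starter conditions then hold.

Consider the *candidate* response that puts $F$ at time $t+1$, using the outsiders' configuration for that time if there is one. It passes every check that involves a member of $F$. By (1) and (D1), every optimal response passes these checks too.

Take any response that has its anchors ready and passes these checks. Compare a cell agent of $F$ with the agents of an outsider at time $t$. Its clock represents a unique time $\tau\in\{t-1,t,t+1\}$, and the checks imply the following.

- If $\tau=t+1$, all bits of its value other than a sensor bit are those prescribed by $\sigma(t)$.
- If $\tau=t$, its value is the cell's value in $\sigma(t)$.
- If $\tau=t-1$ and the cell is a register, its leading and middle pairs equal the middle and trailing pairs of that register in $\sigma(t)$. They display the true contents at times $t$ and $t-1$.

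Assign the outsiders' agents their own times. All times now lie in $\{t-1,t,t+1\}$, and the times of agents of different members differ by at most one.

Consider a wage of an agent at time $\tau$. For each item, the selected pair displays the true contents at time $\tau$. Indeed, the only pair not fixed above is the trailing pair of a register at time $t-1$, and selecting it would require $\tau=t-2$. The wage case $x$ for channel $\alpha$ thus contributes $p(x)\,\omega(A^0_\alpha(\tau))$ to (1). Likewise, a bonus case contributes $p(x)\,\omega(A^b_\alpha(\tau))$, where $b$ is the chosen sensor bit.

The outsiders' wages and bonuses are consequently the same for all such responses. By Definition 2, the total wage of an agent in $F$ is strictly largest at $\tau=t+1$. A bonus of an agent in $F$ is at most $p(x)\max_b\omega(A^b_\alpha(t+1))$.

The candidate attains all these maxima together, so an optimal response must attain each of them. All its cell agents therefore have $\tau=t+1$, and its sensor bits are maximizing indices. The checks for equal clocks make all members at time $t+1$ agree. □

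**Proposition 2.** *If the network is $T$-progressive, $T\ge1$, and $p$ is $\rho$-balanced, every run from a fresh start makes at least $T$ updates.*

**Proof.** Anchors of updated members are always ready. A member that has never been updated can strictly improve at an anchor, so the run cannot stop while such a member exists.

Suppose that an update leaves out a member $j$ that has never been updated. Let $\nu$ be an anchor at which $j$ chooses ready with probability at most $1/2$. If a cell agent $(i,g)$ of $F$ does not choose $(0,\sigma_g(0))$, switching to that alternative gains at least half of the full contribution of its starter block with $(j,\nu)$. The switch loses nothing in other starters, so by (D2) it is a strict improvement. The update therefore puts $F$ at time 0.

Eventually an update occurs whose outsiders have all been updated before. At the first such update they are all at time 0, and Lemma 1 puts $F$ at time 1.

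From then on, let $s$ be the smallest time of any member. As long as $s\le T-2$, Lemma 1 applies to the next update. It keeps all members at two consecutive times on a common trajectory and raises $s$ by at most one. Applied to a single member at time $s$, it also shows that this member is not responding optimally, so the run cannot stop. At least $T-1$ further updates occur. □

### 3.3. Programs

A *program* has a finite memory that includes some *accounts*. An account has two sides, numbered 0 and 1, each holding a set of items. All accounts are initially empty. The program also has an *answer bit* for each account.

In one step, a Boolean circuit computes the new memory from the current memory and answer bits. Simultaneously, each answer bit is set to the index of a heavier side of its current account, with ties resolved arbitrarily. The size of a program is the size of this circuit together with its memory.

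**Definition 3.** A program is *$T$-paced* for $\omega$ if, in each of the first $T$ steps of every execution, no side of any account loses weight and side 0 of some account gains weight.

**Lemma 2.** *From a program one can construct, in polynomial time and without knowing $\omega$, a network that is $T$-progressive whenever the program is $T$-paced.*

**Proof.** See the appendix. □

## 4. Calibration to the Assessment

It remains to design a program that stays paced for a long time. In this section the items are the pairs $(n,h)$ with $1\le n\le N$ and $1\le h\le H$. Item $(n,h)$ has an unknown weight $w_n>0$. A vector $c\in\{0,\dots,H\}^N$ stands for the set $\{(n,h):h\le c_n\}$, whose weight is $c\cdot w$.

For an integer vector $v$, let $v^+$ and $v^-$ be its positive and negative parts, and let $|v|=v^++v^-$. If $|v|\le H$ coordinatewise, the program can *test* $v$ by writing $(v^-,v^+)$ into an unused account and reading the answer bit once. It learns either that $v\cdot w\ge0$ or that $v\cdot w\le0$. A test never decreases the weight of an account. We do not assume that ties can be detected.

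### 4.1. Ladders

**Definition 4.** A *ladder of order $r$* is a list of integer vectors $(v_1,\dots,v_r;v_*)$ such that $|v_*|+\sum_j|v_j|\le H$ coordinatewise, $v_*\cdot w>0$, and

$$\Big(v_j-\sum_{i>j}v_i-v_*\Big)\cdot w\ge0,\qquad j=1,\dots,r. \tag{2}$$

The first unit vector is a ladder of order 0.

**Lemma 3.** *A program that holds a ladder of order $r$ can use one unused account to pace $2^r$ steps, while carrying out any other computation and tests.*

**Proof.** Let $\beta$ run through $\{0,1\}^r$ in lexicographic order, one value per step. Write

$$v_*^++\sum_j\big(\beta_jv_j^++(1-\beta_j)v_j^-\big)$$

on side 0 of the account. The first vector has weight at least $v_*\cdot w>0$. Consecutive vectors differ by $v_j-\sum_{i>j}v_i$ for some $j$. By (2), this difference has weight at least $v_*\cdot w$. □

### 4.2. Proposals

The program cannot search for a ladder by making exponentially many tests, because each test uses an account. It searches using a guess $y\in\mathbb Q^N$ for $w$, and tests only the result. For a list $Z$ of vectors, let $\operatorname{spread}_y(Z)=\max_{z,z'\in Z}(z-z')\cdot y$.

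**Definition 5.** A *proposal of order $r\ge1$ for $y$* consists of integer vectors $v_1,\dots,v_r$ and a list $Z$ of integer vectors such that:

(P1) $v_j\cdot y\ge2\,v_{j+1}\cdot y$ for $j<r$, and $v_r\cdot y\ge2\operatorname{spread}_y(Z)$;

(P2) $|z-z'|+\sum_j|v_j|\le H$ coordinatewise for all $z,z'\in Z$;

(P3) the true weights $z\cdot w$, $z\in Z$, are not all equal.

Condition (P1) can be met in a few passes over a list of vectors.

**Lemma 4.** *Let $z_1,\dots,z_M$ be integer vectors, each computable from its index in polynomial time. Let $M\ge2^rM'$ with $M'\ge2$. Given $y$, one can find $v_1,\dots,v_r$ and $Z$ satisfying (P1), in polynomial space and in time $M$ times a polynomial. Each $v_j$ is a difference of two entries with distinct indices, and $Z$ consists of $M'$ entries with distinct indices.*

**Proof.** Maintain a closed interval, and call an index a survivor if $z_i\cdot y$ lies in it. Initially all indices survive.

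In round $j$, let $v_j$ be a highest surviving entry minus a lowest one, using distinct indices. Split the range of the surviving values into two closed halves, and keep a half that contains at least half of the survivors. Each round needs a constant number of passes over the list and reduces the spread by at least half.

After $r$ rounds at least $M'$ indices survive. Take $M'$ of them for $Z$. □

**Algorithm 1.** *Verification.*

**Input:** A guess $y$ and a proposal for $y$.

**Output:** A ladder, or a *cut*, meaning an integer vector $c$ with $|c|\le H$ such that $c\cdot w\le0<c\cdot y$ or $c\cdot w<0\le c\cdot y$.

1. By successive tests of differences, find $z,z'\in Z$ with largest and smallest true weight. Set $v_*=z-z'$.
2. If $v_*\cdot y\le0$, return the cut $-v_*$.
3. For each $j$, test $c_j=v_j-\sum_{i>j}v_i-v_*$. If a test reports $c_j\cdot w\le0$, return the cut $c_j$.
4. Return the ladder $(v_1,\dots,v_r;v_*)$.

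**Lemma 5.** *Algorithm 1 is correct however ties are resolved, and it makes at most $2|Z|+r$ tests.*

**Proof.** A running maximum or minimum is correct under weak comparisons. By (P3), $v_*\cdot w>0$, which justifies Step 2.

If Step 3 is reached, set $a_j=v_j\cdot y$ and $a_{r+1}=v_*\cdot y>0$. By (P1), $a_j\ge2a_{j+1}$ for all $j\le r$. Hence

$$c_j\cdot y=a_j-\sum_{i=j+1}^{r+1}a_i\ge a_{r+1}>0,$$

which justifies Step 3. If Step 4 is reached, the tests have established (2). The size bounds follow from (P2). □

### 4.3. Lengthening the Ladder

We use two results from Grötschel et al. (1988).

(G1) A nonempty polyhedron in $\mathbb R^N$ defined by rational inequalities, each of encoding length at most $\varphi$, contains a rational point of encoding length polynomial in $N$ and $\varphi$ (Lemma 6.2.4).

(G2) Given $N$, $\varphi$, and a strong separation oracle for such a polyhedron $Q$, the ellipsoid method finds a point of $Q$ in oracle-polynomial time (Theorem 6.4.1). The oracle, given $y\notin Q$, returns a vector $c$ with $c\cdot y>\max_{x\in Q}c\cdot x$. The polyhedron need not be full dimensional.

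Replacing weights by short ones with the same signs is familiar from Frank and Tardos (1987). Using the ellipsoid method to learn from counterexamples follows Maass and Turán (1994).

**Proposition 3.** *Let $\bar r$ and $J$ be integers, with $J\ge1$. Suppose that a routine, on input $r\le\bar r$ and $y$, uses polynomial space and time $2^r$ times a polynomial. Then one can construct a program of polynomial size with the following property. For any $w$ and $0\le r^*\le\bar r$, if the routine returns a proposal of order $r$ for every $y$ and every $1\le r\le r^*$, then the program is $J2^{r^*}$-paced.*

*Here polynomials are in $N,H,\bar r,J$, the description of the routine, and, for the routine, the length of $y$. The program does not depend on $w$ or $r^*$.*

**Proof.** We first show how to find a ladder of order $r\le r^*$. For each integer vector $v$ with $|v|\le H$, impose $v\cdot x\ge1$, $v\cdot x=0$, or $v\cdot x\le-1$ according to the sign of $v\cdot w$. A large multiple of $w$ satisfies this system. By (G1), it has a solution $\tilde w$ whose encoding length is at most a known polynomial in $N$ and $\log H$.

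Apply (G2) to the polyhedron $\{\tilde w\}$. When the method queries $y$, run the routine and then Algorithm 1. If the result is a ladder, stop. If it is a cut $c$, then $c\cdot y>c\cdot\tilde w$, because $w$ and $\tilde w$ give $c$ the same sign. The cut is therefore a valid oracle answer.

If no query produces a ladder, the method outputs $\tilde w$. Run the routine and Algorithm 1 once more with $y=\tilde w$. No cut exists for this guess, so the result is a ladder. The whole search takes polynomial space, polynomially many tests, and at most $2^rC$ steps, for a polynomial $C$.

The program begins with the ladder of order 0. On holding a ladder of order $r$, it first idles for $J2^r$ steps. If $r<\bar r$, it then searches for a ladder of order $r+1$. Throughout, it paces its steps with the ladder of order $r$, as in Lemma 3, taking an unused account every $2^r$ steps.

This stage needs at most $J+2C+1$ accounts for pacing and polynomially many for tests. There are at most $\bar r+1$ stages, so polynomial memory suffices, and one step is computed by a circuit of polynomial size. If a search exceeds its allotted resources, the program halts. This cannot happen for orders up to $r^*$.

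The program is therefore paced through the end of the idle period for order $r^*$. □

The key is that one more order only doubles the search time. A ladder of order $r$ can thus pace the search for its successor with polynomially many accounts.

## 5. Implications for Strategy Improvement

It remains to supply routines that satisfy (P2) and (P3).

### 5.1. Arbitrary Utilities

For Theorem 1 we need one list of vectors that has few ties under every utility function. Let $B=2^b$ be the least power of two with $B\ge2NL$, and set

$$\kappa=11+N+\lceil(N^2+N)\log_2(2B+1)\rceil.$$

Identify the field with $B^N$ elements with $\{0,\dots,B-1\}^N$ through binary expansions, and list its elements as $\xi_1,\xi_2,\dots$. Let $f$ be a uniformly random polynomial of degree at most $\kappa$ over this field. Put $z_i=f(\xi_i)$. Any $\kappa+1$ of these vectors are independent and uniform (Joffe 1974). Note that $\Lambda_L(u)\le(L+1)^N\le B^N$.

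**Lemma 6.** *With probability at least $1-2^{-N}$, the following holds for all $u\in\mathbb R^N$ simultaneously. Among the numbers $z_i\cdot u$ with $i\le\Lambda_L(u)$, no value occurs more than $\kappa$ times.*

**Proof.** See the appendix. □

**Proof of Theorem 1.** Fix $f$ as in Lemma 6. Set $\bar r=Nb$, $H=(\bar r+1)B$, and $J=2(\kappa+1)$. Label item $(n,h)$ with prospect $n$. When items are equally likely, $w_n=u_n/(NH)$.

On input $r$ and $y$, the routine applies Lemma 4 to the first $M=2^r(\kappa+1)$ vectors $z_i$, with $M'=\kappa+1$. It aborts if $M>B^N$. Otherwise (P1) holds, and (P2) holds because each of the $r+1$ differences has coordinates smaller than $B$ in absolute value.

Let $r^*$ be the largest $r\ge1$ with $2^r(\kappa+1)\le\Lambda_L(u)$, or let $r^*=0$ if there is none. Then $r^*\le\bar r$. For $1\le r\le r^*$, the list $Z$ has $\kappa+1$ distinct indices, all at most $\Lambda_L(u)$. Lemma 6 gives (P3).

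By Proposition 3, the program is paced for

$$J2^{r^*}=2^{r^*+1}(\kappa+1)>\Lambda_L(u)$$

steps. Apply Lemma 2 and Proposition 2 with $\rho=1$. All sizes are polynomial in $N$ and $L$. No part of the construction depends on $u$, and its only random choice is $f$. □

### 5.2. Generic Probabilities and Utilities

The preceding proof uses several items of exactly equal weight. When $q$ is perturbed, these are no longer available. We instead build the vectors of a ladder on disjoint sets of items.

**Proof of Theorem 2.** Take $H=1$ and $w_n=q(n)u_n$. Divide the $N=R^2$ coordinates into $R$ groups of size $R$. Set $\bar r=r^*=R-1$ and $J=1$.

On input $r$ and $y$, the routine uses $r+1$ of the groups. In each, it applies Lemma 4 with $M'=2$ to the indicator vectors of all subsets of the group's first $r+1$ coordinates. It appends to the resulting $r$ vectors the difference of the two vectors in $Z$, oriented to have nonnegative inner product with $y$.

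Call $v\cdot y$ the height of $v$. Each group now has a chain of $r+1$ nonzero vectors with entries in $\{-1,0,1\}$, supported in that group. Their heights are nonnegative, and each is at most half the preceding one.

For $j=1,\dots,r+1$, do the following. Among the unused groups, choose one whose first remaining vector is highest. Call that vector $v_j$, and mark the group as used. Then delete the first remaining vector from every other unused group.

No chain is exhausted before it is needed. After step $j$, every remaining vector in an unused group has height at most $(v_j\cdot y)/2$. Hence $v_j\cdot y\ge2\,v_{j+1}\cdot y$ for $j\le r$.

Return $v_1,\dots,v_r$ and $Z=(v_{r+1}^+,v_{r+1}^-)$. We have just proved (P1). Condition (P2) holds because the supports are disjoint. Condition (P3) holds because $v_{r+1}\ne0$ and the subset sums of $w$ are distinct.

Proposition 3 gives a program that is $2^{R-1}$-paced. Lemma 2 and Proposition 2 complete the proof. □

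## 6. Solution Example

Return to Example 1, and take the two-member team of Theorem 1 with $L=1$. Let $S$ be its number of states, which is polynomial in $N$. Fix any fresh pure start. Table 1 compares three assessments for this same team and start.

**Table 1. Number of Updates for Three Risk Attitudes**

| Utility of profit $n\ge1$ | $\Lambda_1(u)$ | Updates in every run |
|---|---|---|
| $n$ | $N(N+1)/2+1$ | at most $SN$ |
| $1-e^{-\gamma n}$, $\gamma>0$ rational | $2^N$ | at least $2^N$ |
| $n+\varepsilon_n$, with $\varepsilon$ drawn from any density on $(-1,1)^N$ | $2^N$ almost surely | at least $2^N$ almost surely |

For the second row, $\theta=e^{-\gamma}$ is transcendental by the Hermite–Lindemann theorem. Distinct subsets give distinct integer polynomials $\sum_n c_n(1-\theta^n)$ in $\theta$, and hence distinct sums. For the third row, two subset sums coincide only on a finite union of hyperplanes.

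The risk-neutral firm finishes quickly because its expected utilities lie on a coarse grid. Arbitrarily slight risk aversion, or arbitrarily slight assessment noise, can remove that protection.

## 7. Conclusions

We have determined, for every utility function on finitely many prospects, how long Strategy Improvement can run with equally likely states, up to a polynomial change in the number of states. The answer is the number of distinct sums that the utilities can form. One team attains the lower bound for all utility functions with the same worst prospect. Perturbing the probabilities as in Theorem 2, restarting at random, reordering the decisions, and enlarging the enumeration sets short of the whole team all leave exponential runs in place.

Three restrictions should be kept in mind. First, the deterministic nodes are designed, and we make no claim about typical tables. Second, our polynomials have large degree, so the bounds are exponential in the number of prospects or a root of it, and only in a fixed root of the table size. Third, the theorems concern sequences of exact updates and not all conceivable algorithms.

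For practice, the results show that a guarantee of speed has to come from the structure of the diagram, from a coarse scale of assessment, or from a tolerance. With utilities in $[0,1]$, a method that accepts only gains above $\varepsilon$ makes at most $1/\varepsilon$ updates. Strategic irrelevance, as exploited by Detwarasiti and Shachter (2005), is a structural source of speed. It would be useful to know exactly which other graphs admit teams that are slow for every generic assessment.

## Appendix

**Proof of Lemma 2.** Write the program's circuit with gates of fan-in at most two. Choose $P\ge3$ larger than its depth. Let $s_0,s_1,\dots$ denote successive program states, including answer bits. Each cell below has an *output*, which is a function of its value. Unused bits are constantly zero.

- A ring of $P$ cells circulates a single 1. One designated ring cell has output 1 exactly at times divisible by $P$.
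- Each gate has a cell whose bits copy the outputs of its inputs. The cell's output applies the gate to these bits.
- Each bit of the program state has a *hold cell*. Three of its bits copy its own output, the output of its source, and the output of the designated ring cell. Its output is the copied source bit if the copied ring bit is 1, and its own copied output otherwise. The source of a memory bit is the corresponding output gate. The source of an answer bit is the account's sensor.
- Each account $a$ has channels $(a,1),\dots,(a,P)$. In channel $(a,1)$, the leading pair of an item's register copies the two hold cells that record the item's membership in the two sides of $a$. In channel $(a,\ell)$ with $\ell>1$, it copies the leading pair of the corresponding register in channel $(a,\ell-1)$.
- Each account $a$ has a sensor attached to channel $(a,1)$.

Start with the hold cells displaying $s_0$, the gates evaluated on $s_0$, and all registers and sensors zero. Channel $(a,\ell)$ at time $t$ then contains account $a$ as held at time $t-\ell-1$, where accounts are empty at negative times.

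We claim that the hold cells display $s_j$ throughout $(j-1)P<t\le jP$ for $j\ge1$, for some execution of the program. They change only from time $jP$ to time $jP+1$. By time $jP$ the gates have settled on $s_j$. At that time the sensors compare the accounts held at time $jP-2$, which are those of $s_j$. For $j=0$ these are empty, so the zero sensor bits are valid answers. The load therefore performs one legal program step, which proves the claim by induction.

For each $t\ge2$, exactly one $\ell\in\{1,\dots,P\}$ satisfies $t-\ell\equiv1\pmod P$. From time $t$ to time $t+1$, the channels with this delay advance from $s_j$ to $s_{j+1}$, where $j=\lfloor(t-2)/P\rfloor$. All other channels are unchanged. If the program is $T$-paced, then for $2\le t<2+PT$ no weight decreases and some side-0 weight increases.

All channels are empty through time 2, so we may take the sensor bits to be zero through that time. The configuration at time 2 is then independent of $\omega$. With it as the initial configuration, the network is $PT$-progressive, and in particular $T$-progressive. □

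**Proof of Lemma 6.** Fix $u$, and write $\Lambda=\Lambda_L(u)$. For a real number $\lambda$, let

$$E=\{z\in\{0,\dots,B-1\}^N:z\cdot u=\lambda\}.$$

Choose $\Lambda$ vectors $c\in\{0,\dots,L\}^N$ with distinct values $c\cdot u$. The translates $E+c$ are pairwise disjoint and lie in $\{0,\dots,B+L-1\}^N$. Hence

$$\frac{|E|}{B^N}\le\frac{(1+L/B)^N}{\Lambda}\le\frac2\Lambda.$$

By independence, any specified $\kappa+1$ indices have equal values $z_i\cdot u$ with probability at most $(2/\Lambda)^\kappa$. The probability that some such indices exist among the first $\Lambda$ is therefore at most

$$\frac{\Lambda^{\kappa+1}}{(\kappa+1)!}\Big(\frac2\Lambda\Big)^\kappa\le\frac{B^N2^\kappa}{\kappa!}\le B^N2^{-\kappa}.$$

The last step uses $\kappa!\ge(\kappa/e)^\kappa\ge4^\kappa$ for $\kappa\ge11$.

Let $V(u)$ be the linear span of the vectors $v\in\{-B,\dots,B\}^N$ with $v\cdot u=0$. For $z,z'\in\{0,\dots,B\}^N$, we have $z\cdot u=z'\cdot u$ exactly when $z-z'\in V(u)$. Both $\Lambda_L(u)$ and the failure event thus depend on $u$ only through $V(u)$.

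This space is spanned by $N$ vectors from $\{-B,\dots,B\}^N$, allowing zero vectors. It has at most $(2B+1)^{N^2}$ possibilities. The total failure probability is at most $(2B+1)^{N^2}B^N2^{-\kappa}\le2^{-N}$. □
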